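# MULTISTAGE SIMULTANEOUS SCALARIZATION OF EFFICIENT SOLUTIONS OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 90C29, 52A05

**Summary.** For a point of a convex set in a real linear space, let $\nu$ be the greatest number of nonpolyhedral steps in a chain of faces of the cone of feasible directions. Suppose that $\nu$ is finite, as it always is in $R^p$. We prove that the point is efficient with respect to a compatible preorder if and only if it has a lexicographic multiplier made of $\nu+1$ blocks, with at most one row between consecutive blocks, each block being minimized simultaneously once the earlier rows are fixed. No number smaller than $\nu$ works for all preorders. The intermediate rows are unnecessary if the cone is facially dual complete. The known characterization for convex polyhedra is the case $\nu=0$.

## INTRODUCTION

Without topological assumptions on the ordering cone, a single linear functional does not suffice to recognize the efficient points of a convex set. Gorokhovik (1986) showed that an ordered family of functionals, compared lexicographically, does suffice. Martínez-Legaz (1990, Theorem 2) obtained a stronger conclusion for a convex polyhedron $Y\subset R^p$ and an arbitrary nonnegative cone $D$. In that case $\hat y$ is efficient if and only if some matrix $M$ is lexicographically positive on the strictly positive vectors and satisfies $My\ge M\hat y$, componentwise, on $Y$. Thus all the rows of $M$ are minimized over $Y$ at once. Theorem 8 of the same paper gives a multiplier which is componentwise nonnegative on $D$, when $D$ is polyhedral and $Y$ is $D$-convex.

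Our aim is to find what remains of simultaneous minimization for an arbitrary convex set. We cut the rows of a multiplier into consecutive blocks. Each block must be componentwise nonnegative on the vectors annihilated by all earlier rows, taken either among the feasible directions or in $D$. A multiplier has order $s$ if $s+1$ blocks of the first kind alternate with $s$ blocks of the second.

We shall prove that the least order which suffices for all preorders is exactly a number $\nu(Y,\hat y)$, defined from the faces of the cone of feasible directions (Theorems 4 and 6). This holds in every real linear space; the functionals are not required to be continuous. If only blocks of the first kind are allowed and $\nu$ is finite, the number needed lies between $\nu+1$ and $2\nu+1$. Both bounds are attained, and the lower one is exact for facially dual complete cones. For instance, two blocks suffice for the intersection of a polyhedron and a Euclidean ball, whatever the dimension and the preorder. We also treat explicit conic constraints, and the situation in which $\nu(D)$ is finite.

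Several earlier works are related to ours. Gorokhovik (2021) develops lexicographic separation in infinite dimensions, and Scott (2026) studies faces and separation through maps into ordered spaces. Che, Kim, Kojima and Ryan (2024) characterize Pareto optima of closed convex sets by successive weighted sums. Passing from a face to a smaller one by means of multipliers is the facial reduction of Borwein and Wolkowicz (1981).

The closest quantitative result we know is due to Lourenço, Muramatsu and Tsuchiya (2018). For a closed cone in $R^p$ and an affine subspace, they bound the number of facial reduction steps by one plus the distance to polyhedrality, which counts the nonpolyhedral faces in a chain. Their bound is not tight in general. We count nonpolyhedral *steps* between faces instead. This number is never larger, can be much smaller, and is exact for the problem considered here.

Our proofs borrow two ideas. The modification of a row by the preceding ones comes from Martínez-Legaz (1990). The link between polyhedrality and the extension of nonnegative functionals comes from Mirkil (1957), who treated closed cones in finite dimensions.

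## DEFINITIONS AND NOTATION

Throughout, $E$ is a real linear space, functionals are linear, and convex cones contain $0$. A compatible preorder is given by its nonnegative cone $D$. We put $D_S=D\setminus(-D)$ and assume $D_S\neq\emptyset$. The preorder is total if $D\cup(-D)=E$, and $D$ is pointed if $D\cap(-D)=\{0\}$. The set $\mathcal E(Y,D)$ of efficient points consists of those $\hat y\in Y$ for which no $y\in Y$ has $\hat y-y\in D_S$.

For a convex set $Y$ and $\hat y\in Y$, the cone of feasible directions is
$$K(Y,\hat y)=\{\lambda(y-\hat y)\mid \lambda\ge0,\ y\in Y\}.$$
Hence $\hat y$ is efficient if and only if $K(Y,\hat y)\cap(-D_S)=\emptyset$. If $Y$ is only $D$-convex, that is, if $Y+D$ is convex, our results can be applied to $\operatorname{conv}Y$. Indeed, $Y\subset\operatorname{conv}Y\subset Y+D$, so a point of $Y$ is efficient in $Y$ exactly when it is efficient in $\operatorname{conv}Y$.

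A cone is *polyhedral* if it is the sum of a subspace and a finitely generated convex cone. In $R^p$ this is the usual notion.

A *face* of a convex cone $K$ is a convex cone $F\subset K$ such that $x,x'\in K$ and $x+x'\in F$ imply $x,x'\in F$. One has $F=K\cap\operatorname{span}F$. If $G\subset F$ are faces, then $F-G=F+\operatorname{span}G$, and the largest subspace contained in this cone is $\operatorname{span}G$. We call $K$ *facially dual complete* if every functional nonnegative on a face $F$ agrees on $F$ with a functional nonnegative on $K$. Closed cones in $R^p$ with this property are also called nice [see Pataki (2007)].

A pair of faces $F\supset G$ is a *nonpolyhedral step* if $F-G$ is not polyhedral. We define $\nu(K)$ as the supremum of the integers $k\ge0$ for which $K$ has a chain of faces
$$F_0\supset F_1\supset\dots\supset F_k$$
all of whose $k$ steps are nonpolyhedral. We write $\nu(Y,\hat y)=\nu(K(Y,\hat y))$. A nonpolyhedral step lowers the dimension by at least two, so $\nu\le p/2$ in $R^p$.

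We have $\nu(K)=0$ if and only if $K$ is polyhedral. This is because faces of polyhedral cones are polyhedral, while $K\cap(-K)$ is a face whose difference with $K$ is $K$. Moreover, for faces $G\subset F$,
$$\nu(F)\ge\nu(G),\qquad\text{and}\qquad \nu(F)\ge\nu(G)+1\ \text{ if } F-G \text{ is not polyhedral}.\tag{1}$$
For the second assertion, let $G_0$ be the first term of a chain in $G$. Since $F-G=(F-G_0)+\operatorname{span}G$, the step $F\supset G_0$ is nonpolyhedral and can be put in front of the chain.

A *lexicographic family* is a family $M=(m_\gamma)_{\gamma\in\Gamma}$ of functionals, called rows, indexed by a totally ordered set, such that whenever $Mx\ne0$ there is a first $\gamma$ with $m_\gamma x\neq0$. This $\gamma$ is the *leading index* of $x$, and $m_\gamma x$ is its *leading entry*. We write $Mx>_L0$ if the leading entry is positive, and $Mx\ge_L0$ if $Mx>_L0$ or $Mx=0$. These families are Gorokhovik's corteges, except that redundant rows are allowed. A finite family on $R^p$ is just a matrix.

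A *block* is an interval $I$ of $\Gamma$, possibly empty. It is *simultaneous on* a cone $K$ if
$$x\in K,\quad m_\delta x=0\ \text{ for all }\delta\text{ preceding }I\quad\Longrightarrow\quad m_\gamma x\ge0\ \text{ for all }\gamma\in I .$$
If $Mx\ge_L0$ on $K$, every block with one row is simultaneous on $K$. We say "simultaneous on $Y$" for "simultaneous on $K(Y,\hat y)$". This means that $\hat y$ minimizes each row of the block over the points of $Y$ which tie with $\hat y$ in all earlier rows.

A *multiplier* at $\hat y$ is a lexicographic family $M$ such that
$$Md\ge_L0\quad(d\in D),\qquad Md>_L0\quad(d\in D_S),\qquad M(y-\hat y)\ge_L0\quad(y\in Y).$$
It *has $t$ stages* if $\Gamma$ splits into $t$ consecutive blocks which are simultaneous on $Y$. It *has order $s$* if $\Gamma$ splits into consecutive blocks
$$I_0,\ J_1,\ I_1,\ \dots,\ J_s,\ I_s,\tag{2}$$
with every $I_j$ simultaneous on $Y$ and every $J_j$ simultaneous on $D$. Since blocks may be empty, both numbers are to be read as upper bounds, and a multiplier with $s+1$ stages has order $s$. Having order $0$ and having one stage both mean that $My\ge M\hat y$ componentwise for all $y\in Y$.

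## CHARACTERIZATIONS OF EFFICIENT SOLUTIONS

Our starting point is the following known separation result [see Hausner and Wendel (1952) and Gorokhovik (1986, 2021)].

**Theorem 1:** For every convex cone $H\subset E$ there is a lexicographic family $A$ such that $Ax=0$ for $x\in H\cap(-H)$ and $Ax>_L0$ for $x\in H\setminus(-H)$.

To obtain this form, one extends the order induced on $E/(H\cap(-H))$ to a total order by Zorn's lemma. The Hausner–Wendel theorem states that every totally ordered real linear space embeds in a lexicographically ordered space of real functions with well ordered supports. The coordinates of this embedding are the rows of $A$. We may delete every row whose index is not the leading index of any vector. The remaining rows are then linearly independent, by triangularity.

The first lemma extends the theorem of Mirkil (1957) to cones which need be neither closed nor finite dimensional.

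**Lemma 2:** For a convex cone $K\subset E$, the following are equivalent:

1°) $K$ is polyhedral.

2°) For every subspace $W$, each functional on $W$ which is nonnegative on $K\cap W$ extends to a functional on $E$ which is nonnegative on $K$.

**Proof:** Let $K=N+\operatorname{cone}\{x_1,\dots,x_n\}$, with $N$ a subspace, and let $l$ be a functional on $W$ nonnegative on $K\cap W$. It vanishes on $W\cap N$. Hence it has an extension $g$ to $E$ which vanishes on $N$, and $g\ge0$ on $K\cap(W+N)$. Let $\pi$ be the quotient map onto $E/(W+N)$. If $\lambda_i\ge0$ and $\sum\lambda_i\pi x_i=0$, then $\sum\lambda_ig(x_i)\ge0$. By the Farkas lemma there is a functional $h$ with $g(x_i)+h(\pi x_i)\ge0$ for all $i$. Then $g+h\pi$ is the required extension.

Assume now 2°). We begin with two observations.

(a) Property 2°) passes to $K$ regarded as a cone in its span, and to the image of $K$ in any quotient $E/V$. For the latter, lift the given functional and extend it; the extension vanishes on $V$.

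(b) A cone with property 2°) is the intersection of the half-spaces $\{f\ge0\}$ containing it. Indeed, if $x$ is not in the cone, extend the functional on $Rx$ which takes the value $-1$ at $x$.

By (a), we may suppose that $K$ is pointed and spans $E\neq\{0\}$. By Zorn's lemma, choose a subspace $V$ maximal with respect to $V\cap K=\{0\}$. The image $\bar K$ of $K$ in $E/V$ is pointed and nonzero, and maximality gives $\bar K\cup(-\bar K)=E/V$. By (a) and (b), some nonzero functional $\bar f$ is nonnegative on $\bar K$. A vector with $\bar f>0$ is not in $-\bar K$, so it is in $\bar K$. Every functional nonnegative on $\bar K$ is therefore nonnegative on $\{\bar f\ge0\}$, and (b) gives $\bar K=\{\bar f\ge0\}$. As $\bar K$ is pointed, $\bar f$ is injective. Its lifting $f$ to $E$ thus has kernel $V$ and is positive on $K\setminus\{0\}$.

Put $\Omega=\{x\in K\mid f(x)=1\}$, and let $g$ be any functional on $E$. Applying 2°) to $g|_V$, we find $t$ with $g+tf\ge0$ on $K$. So every functional is bounded below on $\Omega$. Consequently $\Omega$ contains no infinite linearly independent set, $E$ is finite dimensional, and $\Omega$ is bounded. By (b), $\Omega$ is compact.

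We finish by induction on $\dim E$. For $x\in\Omega$, the cone $K(\Omega,x)$ is linearly isomorphic to the image of $K$ in $E/Rx$. This image is polyhedral, by (a) and the induction hypothesis. It remains to use a criterion of Klee (1959): *a finite dimensional compact convex set whose cones of feasible directions are all polyhedral is a polytope*. For completeness, we recall the argument. If the vectors $b_1-x,\dots,b_n-x$, with $b_i\in\Omega$, generate $K(\Omega,x)$, then $\Omega$ coincides near $x$ with $\operatorname{conv}\{x,b_1,\dots,b_n\}$. Thus every point of $\Omega$ has a neighbourhood containing finitely many extreme points, and compactness applies. ∎

The next lemma rearranges a lexicographic family into simultaneous blocks without changing the preorder it defines.

**Lemma 3:** Let $K$ be a convex cone with $\nu=\nu(K)<\infty$, and let $A=(a_\gamma)_{\gamma\in\Gamma}$ be a lexicographic family with $Ax\ge_L0$ on $K$. There is a lexicographic family $M=(m_\gamma)_{\gamma\in\Gamma}$ such that:

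(i) $Mx=0$ whenever $Ax=0$, and every other vector has the same leading index and leading entry for $M$ as for $A$;

(ii) $\Gamma$ splits into consecutive blocks $I_0,J_1,\dots,J_\nu,I_\nu$, all simultaneous on $K$ for $M$, where each $J_j$ has at most one element.

If $K$ is facially dual complete, $M$ can be chosen so that, in addition, $\Gamma$ splits into $\nu+1$ consecutive blocks simultaneous on $K$.

**Proof:** Define
$$V^\gamma=\bigcap_{\delta<\gamma}\ker a_\delta,\qquad F^\gamma=K\cap V^\gamma,\qquad G^\gamma=F^\gamma\cap\ker a_\gamma .$$
Since $A$ is lexicographically nonnegative on $K$, the cones $F^\gamma$ and $G^\gamma$ are faces of $K$, and $a_\gamma\ge0$ on $F^\gamma$. Also $F^\gamma\supset G^\gamma\supset F^\delta$ for $\gamma<\delta$. We shall choose $m_\gamma$ equal to $a_\gamma$ on $V^\gamma$, which ensures (i).

By (1), the sets
$$\Gamma_j=\{\gamma\mid\nu(F^\gamma)=\nu-j\}\qquad(j=0,\dots,\nu)$$
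are consecutive blocks covering $\Gamma$. Put
$$J_{j+1}=\{\gamma\in\Gamma_j\mid\nu(G^\gamma)<\nu-j\},\qquad I_j=\Gamma_j\setminus J_{j+1}.$$
An element of $J_{j+1}$ must be the last element of $\Gamma_j$. Hence $J_{j+1}$ has at most one element. Clearly $J_{\nu+1}=\emptyset$.

For nonempty $\Gamma_j$, let $H_j=\bigcup_{\delta\in\Gamma_j}F^\delta$. Any $x\in K$ annihilated by the rows preceding $\Gamma_j$ lies in $H_j$. Indeed, either its leading index $\delta$ belongs to $\Gamma_j$, and then $x\in F^\delta$, or $x$ belongs to all the $F^\delta$ with $\delta\in\Gamma_j$.

*Claim.* Let $\gamma\in\Gamma_j$, and let $G\subset F^\gamma$ be a face with $\nu(G)=\nu-j$. Every functional $l$ on $V^\gamma$ which is nonnegative on $F^\gamma$ and zero on $G$ has an extension to $E$ which is nonnegative on $H_j$.

To prove the claim, consider $\delta\in\Gamma_j$ with $\delta\le\gamma$. Since $\nu(F^\delta)=\nu(G)$, the cone $F^\delta-G$ is polyhedral by (1). In particular, $\operatorname{span}G$ has finite codimension in $\operatorname{span}F^\delta$. These faces are nested and are determined by their spans. The distinct ones therefore form a finite or infinite sequence
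$$F^{\delta_0}\subsetneq F^{\delta_1}\subsetneq\cdots,\qquad\gamma=\delta_0>\delta_1>\cdots,$$
whose union is $H_j$.

Start with $l_0=l$. Suppose that $l_n$ is an extension of $l$ to $V^{\delta_n}$, nonnegative on $F^{\delta_n}$. As $G\subset V^{\delta_n}$, we have
$$(F^{\delta_{n+1}}-G)\cap V^{\delta_n}=F^{\delta_n}-G,$$
and $l_n$ is nonnegative on this cone. By Lemma 2, $l_n$ has an extension $l_{n+1}$ to $V^{\delta_{n+1}}$ which is nonnegative on $F^{\delta_{n+1}}-G$. Together, the $l_n$ define a functional on the subspace $\bigcup_nV^{\delta_n}$, nonnegative on $H_j$. Any extension of it to $E$ proves the claim.

For $\gamma\in I_j$, let $m_\gamma$ be given by the claim with $G=G^\gamma$ and $l=a_\gamma|_{V^\gamma}$. For $\gamma\in J_{j+1}$, let $m_\gamma=a_\gamma$. This proves (ii).

Finally, let $K$ be facially dual complete and $\gamma\in J_{j+1}$. Choose $f$ nonnegative on $K$ with $f=a_\gamma$ on $F^\gamma$. The claim, with $G=F^\gamma$, extends $(a_\gamma-f)|_{V^\gamma}$ to a functional $g$ nonnegative on $H_j$. If we take $m_\gamma=f+g$ instead of $a_\gamma$, the whole block $\Gamma_j$ is simultaneous on $K$. ∎

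We can now give the main characterization.

**Theorem 4:** Let $Y\subset E$ be convex and $\hat y\in Y$, with $\nu=\nu(Y,\hat y)<\infty$. For any $D$, the following are equivalent:

1°) $\hat y\in\mathcal E(Y,D)$.

2°) There is a multiplier at $\hat y$ of order $\nu$ in which each block $J_j$ has at most one row.

3°) There is a multiplier at $\hat y$ with $2\nu+1$ stages.

If $K(Y,\hat y)$ is facially dual complete, they are also equivalent to:

4°) There is a multiplier at $\hat y$ with $\nu+1$ stages.

When $q=\operatorname{codim}D\cap(-D)$ is finite, these multipliers can be taken to consist of $r\in\{1,\dots,q\}$ linearly independent rows.

**Proof:** If $M$ is any multiplier and $\hat y-y\in D_S$, then $M(y-\hat y)$ has negative leading entry, so $y\notin Y$. Each of 2°), 3°) and 4°) therefore implies 1°).

Assume 1°), and put $K=K(Y,\hat y)$ and $H=K+D$. If $d\in D_S$ and $-d=x+d'$ with $x\in K$ and $d'\in D$, then $x=-(d+d')\in-D_S$, contrary to efficiency. Thus $D_S\subset H\setminus(-H)$, and the family $A$ which Theorem 1 associates with $H$ is a multiplier. Apply Lemma 3 to $A$ and $K$. By (i), the resulting family $M$ is again a multiplier. The blocks $J_j$, having at most one row, are simultaneous on $D$ as well as on $Y$. This gives 2°) and 3°), and the last part of the lemma gives 4°).

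We may suppose that every index is a leading index for $A$, and hence for $M$. The rows of $M$ are then linearly independent. They vanish on $D\cap(-D)$, so there are at most $q$ of them, and there is at least one because $D_S\ne\emptyset$. ∎

For a convex polyhedron in $R^p$ we have $\nu=0$, and we recover Theorem 2 of Martínez-Legaz (1990), including its rank condition.

We next show that the number $\nu$ cannot be lowered for any convex set, even if the blocks $J_j$ may have any size. For this we build an ordering cone from a chain of faces.

**Lemma 5:** Let $F_0\supset\dots\supset F_k$, with $k\ge1$, be a chain of faces of a convex cone $K$, all of whose steps are nonpolyhedral. There is a pointed convex cone $C\neq\{0\}$ with the following properties:

(i) $K\cap(-C)=\{0\}$, and $c-x\in C$ whenever $c\in C\setminus\{0\}$ and $x\in F_k$.

(ii) Let $M$ be a lexicographic family with $Mx\ge_L0$ on $K$ and $Mc>_L0$ on $C\setminus\{0\}$. If its index set splits as in (2), with the $I_j$ simultaneous on $K$ and the $J_j$ simultaneous on $C$, then $s\ge k$.

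**Proof:** Put $S_i=\operatorname{span}F_i$ and $K_i=F_{i-1}-F_i$. By Lemma 2, applied in $S_{i-1}$, there are a subspace $W_i\subset S_{i-1}$ and a functional $l_i$ on $W_i$ which is nonnegative on $K_i\cap W_i$ but has no extension nonnegative on $K_i$. In particular $l_i\neq0$.

Since $K_i+S_i=K_i$, the functional $l_i$ vanishes on $W_i\cap S_i$, and its extension by zero on $S_i$ is nonnegative on $K_i\cap(W_i+S_i)$. We may therefore assume that
$$S_{i-1}\supset W_i\supset\ker l_i\supset S_i\qquad(i=1,\dots,k).\tag{3}$$
Then every extension of $l_i$ to $E$ is negative at some point of $F_{i-1}$. Define
$$C=\{0\}\cup\bigcup_{i=1}^k\{w\in W_i\mid l_i(w)>0\}.$$
By (3), $C\setminus\{0\}$ is closed under addition, so $C$ is a pointed convex cone. Since $K\cap W_i\subset K\cap S_{i-1}=F_{i-1}$, we have $l_i\ge0$ on $K\cap W_i$. Together with (3), this proves (i).

Let $M$ be as in (ii). Choose $x_i\in W_i$ with $l_i(x_i)=1$, and let $\gamma_i$ be its leading index. For $w\in\ker l_i$, we have $M(x_i+tw)>_L0$ for every real $t$. This forces
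$$m_\delta w=0\qquad(w\in\ker l_i,\ \delta\le\gamma_i),\tag{4}$$
since otherwise a suitable $t$ would make the leading entry negative. Hence $m_{\gamma_i}$ coincides on $W_i$ with a positive multiple of $l_i$. It follows that $m_{\gamma_i}u_i<0$ for some $u_i\in F_{i-1}$.

Let $\delta_i$ be the leading index of $u_i$. As $Mu_i\ge_L0$, we have $\delta_i<\gamma_i$ and $m_{\delta_i}u_i>0$. For $i<k$, we have $u_{i+1}\in\ker l_i$, so (4) gives $\gamma_i<\delta_{i+1}$. Thus
$$\delta_1<\gamma_1<\delta_2<\gamma_2<\dots<\delta_k<\gamma_k .$$

No block simultaneous on $K$ contains both $\delta_i$ and $\gamma_i$, because $u_i\in K$ has leading index $\delta_i$ and $m_{\gamma_i}u_i<0$. Likewise, no block simultaneous on $C$ contains both $\gamma_i$ and $\delta_{i+1}$. Indeed, $x_i-tu_{i+1}\in C$ has leading index $\gamma_i$, and $m_{\delta_{i+1}}$ is negative on it for large $t$.

By the first of these facts, the run of blocks of (2) from the one containing $\delta_i$ to the one containing $\gamma_i$, both included, contains some $J_{j(i)}$, possibly empty. Clearly $j(i)\le j(i+1)$. Equality would place both $\gamma_i$ and $\delta_{i+1}$ in $J_{j(i)}$, contrary to the second fact. Therefore $s\ge k$. ∎

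**Theorem 6:** Let $Y\subset E$ be convex, $\hat y\in Y$, and let $s\ge0$ be an integer. The following are equivalent:

1°) For every $D$ with $\hat y\in\mathcal E(Y,D)$, there is a multiplier at $\hat y$ of order $s$.

2°) The same holds for every pointed $D$.

3°) The same holds for every $D$ whose preorder is total.

4°) $\nu(Y,\hat y)\le s$.

**Proof:** Theorem 4 shows that 4°) implies 1°), which includes 2°) and 3°).

If 4°) fails, apply Lemma 5 with $K=K(Y,\hat y)$ and $k=s+1$. Then $\hat y\in\mathcal E(Y,C)$, and there is no multiplier of order $s$ for $D=C$. So 2°) fails.

Now let $A$ be any multiplier for $D=C$; one is constructed at the beginning of the proof of Theorem 4, without using the finiteness of $\nu$. Put $\tilde D=\{x\mid Ax\ge_L0\}$. The corresponding preorder is total, $\hat y\in\mathcal E(Y,\tilde D)$, and $C\setminus\{0\}\subset\tilde D_S$. A multiplier of order $s$ for $\tilde D$ would also be one for $C$. Hence 3°) fails too. ∎

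In particular, when $\nu(Y,\hat y)=\infty$ no finite order serves for all preorders. For the number of stages we obtain:

**Corollary 7:** Let $Y$ be convex and $\hat y\in Y$, with $\nu=\nu(Y,\hat y)<\infty$. Let $\sigma$ be the least positive integer such that there is a multiplier with $\sigma$ stages for every $D$ with $\hat y\in\mathcal E(Y,D)$. Then
$$\nu+1\le\sigma\le2\nu+1,$$
and $\sigma=\nu+1$ if $K(Y,\hat y)$ is facially dual complete.

**Proof:** Use Theorem 4, Theorem 6, and the fact that a multiplier with $\sigma$ stages has order $\sigma-1$. ∎

The case $s=0$ of Theorem 6 is a converse to Theorem 2 of Martínez-Legaz (1990). The inequality $My\ge M\hat y$ can be achieved for all preorders making $\hat y$ efficient exactly when $K(Y,\hat y)$ is polyhedral. By Klee's criterion, the only compact convex subsets of $R^p$ for which this happens at every point are the polytopes.

In general $\sigma$ is not determined by $\nu$, as the lexicographical order shows. Let $\Lambda_p$ be its nonnegative cone in $R^p$. The faces of $\Lambda_p$ are obtained by setting the first $i$ coordinates equal to zero, $0\le i\le p$. The step from $i$ to $j$ is nonpolyhedral exactly when $j-i\ge2$. Hence $\nu(\Lambda_p)=\lfloor p/2\rfloor$. Define
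$$Z_1=[0,\infty),\qquad Z_p=\{(t,z)\in R\times R^{p-1}\mid t\ge\operatorname{dist}(z,Z_{p-1})^2\},$$
and let $Y$ be the intersection of $Z_p$ with the closed unit ball. This set is compact and convex, and $K(Y,0)=\Lambda_p$ by induction on $p$.

Take $D=\Lambda_p$. The unit vectors satisfy $e_i+te_{i+1}\in\Lambda_p\setminus\{0\}$ for all real $t$. Arguing as in Lemma 5, for any multiplier the leading indices of $e_1,\dots,e_p$ increase strictly and lie in different stages. Thus $p$ stages are needed. For odd $p$, this gives $\sigma=2\nu+1$.

The number $\nu$ can be estimated from a description of the set by means of the following rules.

**Proposition 8:** For convex cones $K,K'$ and a linear map $T$ between the appropriate spaces,
$$\nu(TK)\le\nu(K),\qquad\nu(T^{-1}K)\le\nu(K),\qquad\nu(K\times K')=\nu(K)+\nu(K').$$
Consequently, $\nu(K\cap K')$ and $\nu(K+K')$ are at most $\nu(K)+\nu(K')$.

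**Proof:** Linear images and preimages of polyhedral cones are polyhedral; for preimages, use the Minkowski–Weyl theorem modulo the subspace part.

A face $F$ of $TK$ is the image of the face $\tilde F=K\cap T^{-1}F$ of $K$. For $G\subset F$ we have $\tilde G\subset\tilde F$ and $F-G=T(\tilde F-\tilde G)$. So nonpolyhedral steps lift to nonpolyhedral steps, which gives the first inequality.

To a face $F$ of $T^{-1}K$ associate the face
$$\hat F=\{c\in K\mid Tf-c\in K\text{ for some }f\in F\}$$
of $K$. This correspondence preserves inclusions, so it suffices to check that $F-G=T^{-1}(\hat F-\hat G)$ for $G\subset F$. The inclusion $\subset$ is clear. Conversely, let $Tx=c-c'$, where $c,c',Tf-c,Tg-c'\in K$, $f\in F$ and $g\in G$. Both $x+g$ and $f-x$ belong to $T^{-1}K$, and their sum lies in $F$. Hence $x+g\in F$.

The faces of $K\times K'$ are the products $F\times F'$ of faces. A step between two of them is nonpolyhedral exactly when it is so in at least one factor. When $\nu(K)$ and $\nu(K')$ are finite, such a step lowers $\nu(F)+\nu(F')$, by (1). This proves $\le$, and running through a chain in each factor in turn proves $\ge$.

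Finally, $K\cap K'$ is a linear preimage, and $K+K'$ a linear image, of $K\times K'$. ∎

As an example in arbitrary dimension, let $Y$ be defined by finitely many linear inequalities and by $k$ inequalities $g_i(y)\le0$, with $g_i:E\to R$ strictly convex. Then $\nu(Y,\hat y)\le k$ at every point. Indeed, if $u\neq0$ is a feasible direction of $\{g_i\le0\}$, then $g_i(\hat y+tu)<0$ for small $t>0$. Therefore $u-\varepsilon v$ is feasible for every $v$ and small $\varepsilon>0$, and the only face containing $u$ is the whole cone. Each such constraint thus contributes at most $1$.

For a closed cone $K\subset R^p$, the number $\nu(K)$ does not exceed the distance to polyhedrality, since $F_0,\dots,F_{k-1}$ are distinct nonpolyhedral faces in any chain which defines it. The difference can be large. For the doubly nonnegative matrices of order $n\ge2$, that distance is $n(n+1)/2-2$ [Nishijima (2023)]. On the other hand, Proposition 8 and the computation in Corollary 10 below give $\nu\le n-1$.

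When the constraints are given explicitly, the multiplier can be expressed through them, with no constraint qualification.

**Theorem 9:** Let $T:U\to E$ and $B:U\to Z$ be linear maps between real linear spaces, $b\in Z$, and $Q\subset Z$ a convex cone with $\nu(Q)<\infty$. Put $X=\{x\in U\mid Bx-b\in Q\}$. Let $t=\nu(Q)+1$ if $Q$ is facially dual complete, and $t=2\nu(Q)+1$ otherwise. For $\hat x\in X$ and any $D$, the following are equivalent:

1°) $T\hat x\in\mathcal E(T(X),D)$.

2°) There are lexicographic families $M$ on $E$ and $P$ on $Z$, with a common index set, such that
$$Md\ge_L0\quad(d\in D),\qquad Md>_L0\quad(d\in D_S),\qquad MT=PB,\qquad PB\hat x=Pb,$$
and the index set splits into $t$ consecutive blocks which, for $P$, are simultaneous on $Q$.

In that case $M$ is a multiplier at $T\hat x$ with $t$ stages.

**Proof:** Under 2°), we have $M(Tx-T\hat x)=P(Bx-b)$ for all $x$. The condition on the blocks shows that $P$ is lexicographically nonnegative on $Q$. Hence $M$ is a multiplier, the same blocks are simultaneous on $T(X)$, and 1°) holds.

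Assume 1°). Put $z=B\hat x-b$ and, in $E\times Z$,
$$S=\{(Tu,\lambda z-Bu)\mid u\in U,\ \lambda\in R\},\qquad H=(D\times Q)+S .$$
Suppose that $(-d,0)\in H$ for some $d\in D_S$. Then $Tu=-(d+d')$ and $Bu=c+\lambda z$ for some $u\in U$, $\lambda\in R$, $d'\in D$ and $c\in Q$. For small $\varepsilon>0$,
$$B(\hat x+\varepsilon u)-b=(1+\varepsilon\lambda)z+\varepsilon c\in Q,\qquad T\hat x-T(\hat x+\varepsilon u)\in D_S,$$
which contradicts 1°).

Theorem 1 therefore gives a family which vanishes on $S$, is lexicographically nonnegative on $D\times Q$, and is lexicographically positive on $D_S\times\{0\}$. Rearrange it by Lemma 3 for the cone $\{0\}\times Q$; these three properties are preserved. Let $M$ and $P$ be the restrictions of the new family to the two factors. Its vanishing on $S$ means that $MT=PB$ and $Pz=0$. The other conditions of 2°) are immediate. ∎

**Corollary 10:** Let $X\subset R^n$ be defined by finitely many linear inequalities, $k$ second order cone constraints, and linear matrix inequalities of orders $n_1,\dots,n_m$. Let $Y$ be a linear image of $X$. For any $D$, a point of $Y$ is efficient if and only if it has a multiplier with
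$$1+k+\sum_{i=1}^m(n_i-1)$$
stages. For every choice of $k,n_1,\dots,n_m$, there are instances which need this many stages.

**Proof:** Orthants, second order cones and positive semidefinite cones are facially dual complete [Pataki (2007)], and so are their products. An orthant has $\nu=0$. The proper faces of a second order cone are rays and $\{0\}$, so it has $\nu\le1$, with equality in dimension at least $3$.

The faces of the positive semidefinite cone of order $a$ are copies of such cones of smaller or equal order, and those of order at most $1$ are polyhedral. Hence $\nu\le a-1$. For $a\ge2$, subtract from this cone its face of matrices with zero last row and column. The result consists of the symmetric matrices whose last diagonal entry is positive or whose last row and column vanish, and it is not closed. By induction, $\nu=a-1$.

Now apply Proposition 8 and Theorem 9 to the product $Q$ of the constraint cones. For the last assertion, take second order cones of dimension $3$ and apply Corollary 7 with $Y=Q$ and $\hat y=0$. ∎

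The same number was obtained by Lourenço, Muramatsu and Tsuchiya (2018) as a bound for facial reduction over these cones. Corollary 10 shows that it also governs efficiency for every compatible preorder, closed or not.

We conclude by exchanging the roles of $Y$ and $D$. For $\nu(D)=0$ and $E=R^p$, the next result reduces to Theorem 8 of Martínez-Legaz (1990).

**Theorem 11:** Let $s=\nu(D)<\infty$. For any convex $Y$ and $\hat y\in Y$, the following are equivalent:

1°) $\hat y\in\mathcal E(Y,D)$.

2°) There is a multiplier at $\hat y$ whose index set splits as in (2), with every $I_j$ simultaneous on $D$ and every $J_j$ simultaneous on $Y$.

Each $J_j$ can be taken with at most one row, and the last assertion of Theorem 4 remains valid. If $D$ is a closed cone in $R^p$, no smaller $s$ makes the equivalence true for all $Y$ and $\hat y$.

**Proof:** For all but the last statement, repeat the proof of Theorem 4, applying Lemma 3 to $D$ instead of $K(Y,\hat y)$.

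Let $D\subset R^p$ be closed, with $s\ge1$, and take a chain $F_0\supset\dots\supset F_s$ of faces of $D$ with nonpolyhedral steps. We may assume that $F_s$ meets $D_S$. Indeed, otherwise $F_s=D\cap(-D)$, and $F=F_{s-1}$ is a closed nonpolyhedral cone. Modulo $F_s$, it has a compact base which is not a polytope. By Klee's criterion, $F+Rx$ is nonpolyhedral for some $x\in F\cap D_S$. The smallest face $G$ containing $x$ satisfies $F-G=F+Rx$, and we replace $F_s$ by $G$.

Apply Lemma 5 with $K=D$, and take $Y=C$ and $\hat y=0$. By (i) of that lemma, $\hat y$ is efficient. Fix $d\in F_s\cap D_S$, and let $M$ be any multiplier. For $c\in C\setminus\{0\}$ we have $c-d\in C$, so
$$Mc=M(c-d)+Md>_L0 .$$
By (ii) of the lemma, every splitting of the kind described in 2°) has at least $s$ blocks $J_j$. ∎
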